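# Approximate Clustering without the Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering objective is usually a proxy for an unknown target clustering. Balcan, Blum and Gupta showed that if every $c$-approximation to the $k$-median, $k$-means or min-sum objective is $\epsilon$-close to the target, then the target can be nearly recovered without computing a $c$-approximation. We ask whether the algorithm needs to know *which* objective has this property.

For large clusters, we show that it does not, and we find the exact point at which this becomes true. We give one polynomial-time algorithm that never sees the objective and builds one tree. For every objective composed of symmetric norms of the distances to the centers, and every $c>\varphi^2=2.618\ldots$, where $\varphi$ is the golden ratio, the tree has a pruning that misclassifies at most $11\epsilon n+4k$ of the $n$ points. This includes objectives that are NP-hard to approximate within any constant. For every $c<\varphi^2$, such a tree need not exist.

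If the objective is a single symmetric norm, the threshold drops to exactly $2$, and we can output one clustering instead of a tree, again without knowing the norm.

## 1 Introduction

The list of clustering objectives keeps growing. Besides $k$-median, $k$-means and $k$-center, it includes ordered median, sum of radii, minimum load, and arbitrary norms of norms. Each has its own approximation algorithms, with ratios ranging from small constants to $O(k)$, and some admit no constant ratio unless P = NP.

Someone who wants to group proteins by function cares about none of these numbers in themselves. The hope is that a solution with a good score will put most points in the right clusters. Balcan, Blum and Gupta [BBG09] formalized this hope as the *$(c,\epsilon)$-property*: every $c$-approximate solution is $\epsilon$-close to the target. For three objectives they showed that the property allows recovery with error $O(\epsilon)$. Their algorithms are tailored to the objective, however, and the user may have little idea which objective to trust. Suppose we assume only that *some* reasonable objective has the property. Can we still find the target?

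It is not clear that the question is even well posed, since two objectives might both have the property and point to unrelated targets. We show that, for large clusters, this can happen for every $c$ below
$$\varphi^2=\frac{3+\sqrt5}{2}=2.618\ldots$$
and for no $c$ above it. Above this value, the targets of all objectives and all values of $k$ fit into one tree, which we compute in polynomial time (Theorem 9). The objective may use a different symmetric norm for each cluster and combine the results by any monotone homogeneous function. Below this value, two simple objectives with $k=4$ and $\epsilon=0$ already have targets that no tree can accommodate (Theorem 14).

The golden ratio comes from a tradeoff. Consider a cluster of radius $1$ whose innermost points are at distance $t$ from its center. Moving the center to the rim multiplies distances by at most $1+1/t$. On the other hand, if a second cluster of radius $1$ overlaps the first, those innermost points are within $2+t$ of the second center. So two stable clusters can cross only if $c\le\min(1+1/t,\,2+t)$, and this bound is largest at $t=1/\varphi$.

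For the full class of objectives a tree is unavoidable (Theorem 16). For objectives that treat all clusters alike we can output a single clustering, still without seeing the objective.

- For minimum-norm clustering, which includes $k$-center and ordered median, any $c>2$ suffices (Theorem 12). No $c<2$ does (Theorem 15).
- For cluster-aware norm objectives, any $c>3$ suffices. If the inner norm is $\ell_p$ for a fixed finite $p$, as in minimum-load clustering, any $c>1$ suffices (Theorem 13). The best published approximation ratio we know of for these problems is $O(k)$.

All our algorithms require the target clusters to be large compared with $\epsilon n$, as does the min-sum algorithm of [BBG09].

### 1.1 Related Work

**Work on approximation stability:** The property was introduced in [BBG09], with algorithms for $k$-median and $k$-means when $c>1$ and for min-sum when $c>2$. Balcan and Braverman [BB09] extended the min-sum result to $c>1$ and also treated correlation clustering. Awasthi, Blum and Sheffet [ABS10] weakened the cluster sizes needed to reach error exactly $\epsilon$. Balcan, Haghtalab and White [BHW20] showed that $2$ is the computational threshold for $k$-center. Each of these results concerns a fixed objective. We use the basic argument of [BBG09], that one cannot cheaply move many points of an optimal solution. We also use their threshold graphs, and the familiar step of moving a center to a data point, which accounts for the factor $2$ for $k$-center.

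**Work on norm objectives:** Chakrabarty and Swamy [CS19] gave a constant-factor approximation for minimum-norm clustering and a $(5+\delta)$-approximation for ordered median. As they do, we control all norms at once through majorization. Herold, Kipouridis and Spoerhase [HKS25a, HKS25b] introduced cluster-aware norm objectives and gave an $O(k)$-approximation. Allowing each cluster its own norm captures non-uniform $k$-center, which has no constant-factor approximation unless P = NP [CGK16]. Other work seeks one solution, or a few, with low *cost* under many norms [GMS23, GJ26]. We seek low *error*.

**Work on clustering with a tree as output:** This model is due to Balcan, Blum and Vempala [BBV08]. They build a tree from candidate clusters under a strict separation condition, which they show follows from the $(2,\epsilon)$-property for $k$-median. Balcan, Liang and Gupta [BLG14] gave a faster algorithm under weaker neighborhood conditions. Balls with an empty margin around them are used in the closure linkage of Balcan and Liang [BL16].

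## 2 Definitions and Preliminaries

We are given a finite metric space $(X,d)$ and a set $S\subseteq X$ of $n$ data points, several of which may share a location. A *solution* is a partition $(C_1,\ldots,C_k)$ of $S$ together with centers $c_1,\ldots,c_k\in X$. As in [BBG09], any point of $X$ may be a center. We write $B(z,R)=\{x\in S: d(x,z)\le R\}$, and we fix
$$\varphi=\frac{1+\sqrt5}{2},\qquad \kappa=\varphi^2=1+\varphi=2+\frac1\varphi .$$

Two partitions are *$\epsilon$-close* if they can be indexed so that $\sum_i|C_i\setminus C_i'|\le\epsilon n$. The least such $\epsilon$ is a metric on partitions. A *tree* is a family of subsets of $S$, called nodes, any two of which are nested or disjoint. A tree *misses at most $e$ points* of a partition $(T_1,\ldots,T_k)$ if it has disjoint nodes $N_1,\ldots,N_k$ with $\sum_i|T_i\setminus N_i|\le e$. These nodes and the remaining singletons form a pruning in the sense of [BBV08].

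The *profile* of a cluster is the vector of distances from its points to its center. For a nonnegative vector $v$, padded with zeros as needed, let $\mathrm{Top}_\ell(v)$ be the sum of its $\ell$ largest entries. Write $u\preceq v$ if $\mathrm{Top}_\ell(u)\le \mathrm{Top}_\ell(v)$ for all $\ell$. Deleting or decreasing entries moves a vector down in this order.

**Fact 1**

(a) *If $u\preceq v$, then $f(u)\le f(v)$ for every monotone symmetric norm $f$.*

(b) *If $u\preceq v$ and $u'\preceq v'$, then the concatenations satisfy $(u,u')\preceq(v,v')$.*

(c) *If $v$ has at least $p$ entries of value at least $t$, and $u$ is $v$ with $q$ copies of $t$ appended, then $u\preceq(1+q/p)\,v$.*

**Proof:** Parts (a) and (b) are standard [MOA11]. In (c), $\mathrm{Top}_\ell$ is unchanged for $\ell\le p$. For $\ell>p$ it grows by at most $qt\le(q/p)\mathrm{Top}_p(v)$. ■

**Definition 2** *A nonnegative function $\Phi$ on solutions is a* profile objective *if the following holds for all $\lambda\ge1$. Whenever solutions $\mathcal C'$ and $\mathcal C$ have profiles $u^1,\ldots,u^k$ and $v^1,\ldots,v^k$ with $u^i\preceq\lambda v^i$ for every $i$, we have $\Phi(\mathcal C')\le\lambda\Phi(\mathcal C)$.*

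By Fact 1 the following are profile objectives, where $f$, $f_i$ and $g$ denote monotone symmetric norms.

- *Minimum-norm objectives* $f(v^1,\ldots,v^k)$, such as $k$-median, $k$-center, ordered median, and the square root of $k$-means.
- *Cluster-aware objectives* $g(f(v^1),\ldots,f(v^k))$, such as sum of radii ($f=\ell_\infty$, $g=\ell_1$) and minimum load ($f=\ell_1$, $g=\ell_\infty$).
- More generally, $G(f_1(v^1),\ldots,f_k(v^k))$ for any nonnegative monotone $G$ that is homogeneous of degree one.

**Property 3 (The $(c,\epsilon)$-property [BBG09])** *An instance with target partition $\mathcal T$ has the $(c,\epsilon)$-property for $\Phi$ if the partition of every solution of cost at most $c\cdot\mathrm{OPT}_\Phi$ is $\epsilon$-close to $\mathcal T$.*

Whenever the property is assumed, $C_1,\ldots,C_k$ and $c_1,\ldots,c_k$ denote a fixed optimal solution, and
$$a=\lfloor2\epsilon n\rfloor+1.$$
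We index the target so that $\sum_i|T_i\setminus C_i|\le\epsilon n$. In particular $|C_i|>|T_i|-a$. Apart from this, we use the property only through the next fact.

**Fact 4** *Assume the $(c,\epsilon)$-property, and that $|C_i|\ge2a$ for all $i$. If we move exactly $a$ points to other clusters and choose new centers arbitrarily, the resulting solution costs more than $c\cdot\mathrm{OPT}$.*

**Proof:** Pair each moved point with a distinct unmoved point of its new cluster. These $a$ disjoint pairs were separated before the move and are together after it, so the two partitions are not $2\epsilon$-close. The old partition is $\epsilon$-close to the target, so the new one is not. ■

### 2.1 Two Shortcuts That Do Not Work

- One might hope that, for large $c$, all objectives with the property have about the same target, so that any one of them could stand in for the rest. This fails for every $c$, even with $k=3$, $\epsilon=0$ and clusters of linear size (Theorem 16).

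- One might hope that the property implies strict separation: after deleting $O(\epsilon n)$ points, every point is closer to all of its own cluster than to any other point. We could then apply [BBV08]. This fails for every $c<3$. Pick $\beta$ with $\max(1,c-1)<\beta<2$. Take two stars, each with $6m$ points at its hub and $m$ leaves at distance $1$. Join every leaf of one star to every leaf of the other by an edge of length $\beta$. Let $k=2$ and $f(v)=\max(\|v\|_\infty,\|v\|_1/(2m))$. The two stars form a solution of cost $1$. A solution of cost at most $c$ must have a center at each hub, and then every point must go to its own hub. So the $(c,0)$-property holds, yet every leaf is closer to the foreign leaves than to the other leaves of its own star.

### 2.2 Relationship to Perturbation Resilience

A related assumption is that the optimal clustering is unchanged when distances are perturbed by a bounded factor. Results for whole classes of objectives are known there [ABS12, BL16, AMM17], down to a factor of $2$. They correspond to $\epsilon=0$, and they concern objectives that assign each point to its nearest center, which cluster-aware objectives need not do. The results we know for $\epsilon>0$ [BL16, BHW20] treat $k$-median, min-sum and $k$-center separately.

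## 3 General Objectives

We first show that each optimal cluster is nearly a ball that passes a test not involving the objective (Section 3.1). We then show that all balls passing the test fit into one tree (Section 3.2).

### 3.1 Consequences of the $(c,\epsilon)$-Property

Fix a positive integer $b$. A ball is always considered together with its center and radius.

**Definition 5** *Let $P=B(z,R)$. A point $y\in X$ is* safe *for $P$ if $|B(y,\kappa R)\setminus P|\le b$. The ball $P$ is* admissible *if $|P|>2b$, its center $z$ is safe for $P$, and at least one of the following holds:*

- *(flat) every point of $P$ is safe for $P$;*
- *(peaked) more than $b$ points of $B(z,R/\varphi)$ are safe for $P$.*

The next lemma bounds the cost of moving a center and taking in new points, for all norms at once.

**Lemma 6** *Let a cluster $C$ with center $z$ have profile $v_1\ge\cdots\ge v_m$. Let $q\ge1$ satisfy $5q\le m-b$, and put $R=v_{5q}$ and $t=v_{m-b}$. Suppose $d(y,z)\le\min(R,\varphi t)$, and let $A$ consist of $q$ points of $B(y,\kappa R)\setminus C$. Then the profile $u$ of $C\cup A$ with center $y$ satisfies*
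$$u\preceq\kappa\Bigl(1+\frac b{m-b}\Bigr)v.$$

**Proof:** We split $u$ into three blocks.

The first block consists of $A$ and the $5q$ outermost points of $C$. The $j$th of these points has new distance at most $v_j+R\le2v_j$, and the points of $A$ have distance at most $\kappa R$. We claim that this block is $\preceq\kappa(v_1,\ldots,v_{5q})$. Choose any $\ell$ of its entries. If $\ell\le5q$, match each chosen point of $A$ to a distinct unchosen index $j\le5q$ and use $\kappa R\le\kappa v_j$. The chosen entries then sum to at most $\kappa\,\mathrm{Top}_\ell(v)$. If $\ell>5q$, their sum is at most
$$2\,\mathrm{Top}_{5q}(v)+\kappa qR\le(2+\kappa/5)\,\mathrm{Top}_{5q}(v)\le\kappa\,\mathrm{Top}_{5q}(v).$$

The second block has the indices $5q<j\le m-b$. Here $v_j\ge t$, so the new distance is at most $v_j+\varphi t\le\kappa v_j$.

The third block has the last $b$ indices, whose new distances are at most $t+\varphi t=\kappa t$.

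By Fact 1(b), $u\preceq\kappa(v_1,\ldots,v_{m-b},t,\ldots,t)$ with $b$ copies of $t$. Fact 1(c) finishes the proof. ■

**Lemma 7 (Structure of the optimum)** *Suppose the instance has the $(\kappa+\alpha,\epsilon)$-property for a profile objective, where $\alpha>0$. Suppose also that $b\ge6a$ and every target cluster has at least $(4+3/\alpha)b$ points. Then there are admissible balls $P_i=B(c_i,R_i)$, with each $R_i$ a distance from $c_i$ to a data point, such that*

(a) *$|P_i\setminus C_i|<a$ for every $i$, and*

(b) *$\sum_i|C_i\setminus P_i|\le10\epsilon n+4k$.*

**Proof:** Let $C_i$ have size $m_i\ge(3+3/\alpha)b$ and sorted profile $v^i$, and put $t_i=v^i_{m_i-b}$. Then $5a\le m_i-b$, and the factor in Lemma 6 is at most $\kappa+\alpha$.

For $1\le q\le a$, call $y\in X$ a *test point* of $C_i$ at level $q$ if $d(y,c_i)\le\min(v^i_{5q},\varphi t_i)$. Call the level *crowded* if, for some test point $y$, the ball $B(y,\kappa v^i_{5q})$ contains at least $a$ points outside $C_i$. Let $j_i\in\{0,\ldots,a\}$ be the largest number such that levels $1,\ldots,j_i$ of $C_i$ are all crowded.

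We claim that $\sum_ij_i<a$. Otherwise choose integers $0\le q_i\le j_i$ with sum $a$. For each $i$ with $q_i>0$, move the center of $C_i$ to a test point that makes level $q_i$ crowded, and move $q_i$ of the corresponding outside points into $C_i$. Every such cluster has at least $a$ candidates, so the $a$ moved points can be chosen distinct. By Lemma 6, and because losing points only lowers a profile, each new profile is $\preceq(\kappa+\alpha)v^i$. This contradicts Fact 4.

Hence $j_i+1\le a$, and level $j_i+1$ is not crowded. Put $R_i=v^i_{5(j_i+1)}$. Then $|C_i\setminus P_i|\le5j_i+4<5a$. Summing, and using $\sum_ij_i\le a-1\le2\epsilon n$, gives (b). The center $c_i$ is a test point, which gives (a).

It remains to check admissibility. We have $|P_i|>m_i-5a>2b$. Every test point $y$ at level $j_i+1$ is safe, because $B(y,\kappa R_i)\setminus P_i$ has fewer than $a$ points outside $C_i$ and fewer than $5a$ inside. In particular $c_i$ is safe. If $\varphi t_i\ge R_i$, every point of $P_i$ is a test point, so $P_i$ is flat. Otherwise $t_i<R_i/\varphi$. The $b+1$ innermost points of $C_i$ are then test points lying in $B(c_i,R_i/\varphi)$, so $P_i$ is peaked. ■

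### 3.2 An Algorithm for All Objectives

Although admissibility tolerates $b$ exceptions, a single common point forces two admissible balls to be almost nested.

**Lemma 8** *If admissible balls $P$ and $Q$ share a data point, then $|P\setminus Q|\le b$ or $|Q\setminus P|\le b$. In particular $|P\cap Q|>b$.*

**Proof:** Let $P=B(z,R)$ and $Q=B(z',R')$ with $R'\le R$, and let $x\in P\cap Q$.

If $2R'\le\varphi R$, every point of $Q$ is within $R+2R'\le\kappa R$ of $z$. Since $z$ is safe for $P$, we get $|Q\setminus P|\le b$.

Otherwise $\kappa R'>\varphi^3R/2\ge2R$. If some $y\in P$ is safe for $Q$, then $P\subseteq B(y,2R)\subseteq B(y,\kappa R')$, and so $|P\setminus Q|\le b$.

Finally, suppose that no point of $P$ is safe for $Q$. Then $Q$ is not flat, because it contains $x$. So more than $b$ points of $B(z',R'/\varphi)$ are safe for $Q$, and none of them lies in $P$. The distance from each of them to $z$ is at most
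$$R'/\varphi+R'+R\le(2+1/\varphi)R=\kappa R.$$
This contradicts the safety of $z$ for $P$.

The last claim follows because both balls have more than $2b$ points. ■

> **Algorithm 1** One tree for all objectives
>
> **Input:** $(X,d)$, $S$, $b$.
>
> **Step 1:** List the admissible balls $B(z,d(z,x))$, for $z\in X$ and $x\in S$, in nondecreasing order of cardinality.
>
> **Step 2:** For each listed ball $P$, let $N(P)$ be the union of $P$ and all earlier balls that meet $P$.
>
> **Step 3:** Output the sets $N(P)$, together with $S$ and the singletons.

**Theorem 9 (General objectives)** *Algorithm 1 runs in polynomial time and outputs a tree. The following holds simultaneously for all $k$, $\epsilon\ge0$, $\alpha>0$, all profile objectives $\Phi$, and all targets. If the instance has the $(\varphi^2+\alpha,\epsilon)$-property for $\Phi$, if $b\ge12\epsilon n+6$, and if every target cluster has at least $(4+3/\alpha)b$ points, then the tree misses at most $11\epsilon n+4k$ points of the target.*

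**Proof:** There are at most $n|X|$ balls, and each can be tested in polynomial time.

Let $Q_1$ and $Q_2$ be listed no later than $P$. We claim that if $Q_1$ meets $P$ and $Q_2$ meets $Q_1$, then $Q_2$ meets $P$. Since $|Q_1|\le|P|$, we have $|Q_1\setminus P|\le|P\setminus Q_1|$. Lemma 8 therefore gives $|Q_1\setminus P|\le b<|Q_1\cap Q_2|$, which proves the claim.

Now let $P'$ precede $P$, and suppose $N(P')$ meets $N(P)$. Then some ball $Q'$ used to form $N(P')$ meets some ball used to form $N(P)$. Applying the claim three times shows that $Q'$ meets $P$, then that $P'$ meets $P$, and then that every ball used to form $N(P')$ meets $P$. Hence $N(P')\subseteq N(P)$, and the output is a tree. The argument also shows that disjoint balls give disjoint nodes.

Take the balls $P_i$ of Lemma 7. For $i\ne j$, part (a) gives $|P_i\cap P_j|<2a\le b$, so $P_i$ and $P_j$ are disjoint by Lemma 8. The nodes $N_i=N(P_i)$ are therefore disjoint, and $\sum_i|C_i\setminus N_i|\le10\epsilon n+4k$ by part (b). Passing from the optimum to the target costs at most $\epsilon n$ more points. ■

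The error does not depend on $\alpha$ or $b$. It is at most $15\epsilon n$ points whenever $k\le\epsilon n$.

### 3.3 Objectives Built from Sums

For the objectives of [BBG09], and for many others, the same algorithm works for every $c>1$.

**Theorem 10** *Let $\Phi=G(w_1,\ldots,w_k)$, where $G$ is monotone and homogeneous of degree one. Suppose that either (i) each $w_i$ is the $\ell_p$ norm of the profile of cluster $i$, with $1\le p<\infty$, or (ii) each $w_i$ is the sum of $d(x,y)$ over ordered pairs in cluster $i$. Let $L=\lceil4^p/\alpha\rceil$ in case (i) and $L=\lceil18/\alpha\rceil$ in case (ii). If the instance has the $(1+\alpha,\epsilon)$-property for $\Phi$, if $b\ge(L+1)a$, and if every target cluster has at least $4b$ points, then the tree of Algorithm 1 misses at most $(2L+1)\epsilon n+Lk$ points of the target.*

**Proof:** In case (ii), choose $c_i\in C_i$ to minimize $W=\sum_{x\in C_i}d(x,c_i)$. Let $m=|C_i|\ge3b$, let $1\le q\le a$, and put $R=v^i_{Lq}$. We show that adding $q$ points within distance $4R$ of $c_i$, without moving the center, multiplies $w_i$ by at most $1+\alpha$.

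In case (i), $w_i^p$ grows by at most $q(4R)^p\le(4^p/L)w_i^p$. In case (ii) we have $w_i\ge mW$, $LqR\le W$ and $Lq\le m$. So $w_i$ grows by at most $2q(4Rm+W)+8Rq^2\le18mW/L$.

Now repeat the proof of Lemma 7 with $L$ in place of $5$, taking every point within $v^i_{Lq}$ of $c_i$ as a test point. Since $\kappa+1<4$, the bound just proved replaces Lemma 6. We obtain flat admissible balls with $|P_i\setminus C_i|<a$ and $\sum_i|C_i\setminus P_i|\le2L\epsilon n+Lk$. The proof of Theorem 9 then applies unchanged. ■

## 4 The Minimum-Norm Problem

In this section $\Phi$ is an unknown monotone symmetric norm of all $n$ distances, and the instance has the $(2+\alpha,\epsilon)$-property with $0<\alpha\le1$. Let $b\ge9a/\alpha$ be an integer, and assume that every target cluster has at least $120b/\alpha$ points.

### 4.1 Properties of Minimum-Norm Clustering

Put $L=\lceil6/\alpha\rceil$, so that $(L+2)a\le b$. Let $V$ be the vector of all $n$ distances in the optimal solution, and let $R$ be its $(La)$th largest entry. The *core* of $C_i$ is $K_i=C_i\cap B(c_i,R)$. Fewer than $La$ points lie outside the cores. The *leaders* of $C_i$ are its $16b$ points closest to $c_i$, with ties broken arbitrarily. They all lie in $K_i$.

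Points of different cores may be close to one another, but leaders have few foreign neighbors.

**Lemma 11** *Choose one leader $y_i$ from each $C_i$. Then $\bigl|\bigcup_i\bigl(B(y_i,2R)\setminus C_i\bigr)\bigr|<a$.*

**Proof:** Suppose not. Move each center $c_i$ to $y_i$, and move $a$ points of the union into foreign clusters whose new center is within $2R$.

Let $t_i$ be the largest distance from $c_i$ to a leader of $C_i$. The leaders are within $2t_i$ of $y_i$. Every other $x\in C_i$ has $d(x,c_i)\ge t_i$, and so $d(x,y_i)\le2d(x,c_i)$. Since $16b/(|C_i|-16b)\le\alpha/6$, Fact 1(c) shows that the profile of $C_i$ with center $y_i$ is $\preceq2(1+\alpha/6)v^i$.

The moved points contribute $a$ entries of value at most $2R$. By Fact 1(b) and (c), the new vector of all distances is $\preceq2(1+\alpha/6)(1+1/L)V\preceq(2+\alpha)V$. This contradicts Fact 4. ■

### 4.2 The Algorithm for Minimum-Norm Clustering

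For a threshold $\tau$, call two data points *adjacent* if their distance is at most $\tau$, and write $\Gamma(x)=B(x,\tau)$. The algorithm looks for a threshold at which $k$ cliques cover almost all of $S$. It uses only distances within $S$.

> **Algorithm 2** One clustering for all norms
>
> **Input:** $(S,d)$, $k$, $b$. Try each $\tau\in\{d(x,y):x,y\in S\}$ in increasing order.
>
> **Step 1:** Call $y\in S$ an *anchor* if all but at most $b$ points $x\in\Gamma(y)$ satisfy $|\Gamma(y)\setminus\Gamma(x)|\le b$. Call $y\in S$ a *seed* if more than $b$ anchors $y'$ satisfy $|\Gamma(y)\,\triangle\,\Gamma(y')|\le2b$.
>
> **Step 2:** Choose a maximal set of seeds whose neighborhoods have pairwise symmetric differences larger than $8b$. If it consists of exactly $k$ seeds $s_1,\ldots,s_k$, continue. Otherwise try the next $\tau$.
>
> **Step 3:** Let $U_i=\{x\in S:|\Gamma(s_i)\setminus\Gamma(x)|\le4b\}$ and $Q_i=U_i\setminus\bigcup_{j<i}U_j$. While some $Q_i$ contains two nonadjacent points, delete both.
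>
> **Step 4:** If every $|Q_i|\ge b$ and at most $2b$ points are uncovered, add the uncovered points to $Q_1$, output $Q_1,\ldots,Q_k$, and stop. Otherwise try the next $\tau$.

**Theorem 12 (Minimum-norm objectives)** *Suppose the instance has the $(2+\alpha,\epsilon)$-property for some minimum-norm objective, where $0<\alpha\le1$. If $b\ge9(2\epsilon n+1)/\alpha$ and every target cluster has at least $120b/\alpha$ points, then Algorithm 2 outputs in polynomial time a clustering that is $(3b/n)$-close to the target. For $\epsilon\ge1/n$ and the least allowed $b$, the error is $O(\epsilon/\alpha)$.*

**Proof:** *Any output at a threshold $\tau\le2R$ is accurate.* Consider the cliques $Q_j$ before the uncovered points are added. Each $C_i$ has more than $2b$ leaders, so one of them, $y_i$, lies in some clique. That clique is contained in $B(y_i,2R)$, so by Lemma 11 it has fewer than $a$ points outside $C_i$. It has at least $b\ge2a$ points, so it cannot play this role for two clusters. After reindexing, $y_i\in Q_i$ for all $i$. By Lemma 11 again, fewer than $a$ covered points in total are misplaced relative to the optimum. Relative to the target, at most $2b+a+\epsilon n\le3b$ points are misclassified.

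*The algorithm stops at some $\tau\le2R$.* One of the thresholds $\tau\le2R$ has the same adjacencies as $2R$, and we show that it passes all the tests. At this threshold each core is a clique. By Lemma 11, each leader $y$ of $C_i$ has $|\Gamma(y)\setminus K_i|<a+La\le b$. It follows that every leader is an anchor, and then that every leader is a seed.

Let $y\in K_i$ be an anchor. Its neighborhood contains $K_i$, and hence more than $b$ leaders of $C_i$. One of these leaders $x$ has $|\Gamma(y)\setminus\Gamma(x)|\le b$, so $|\Gamma(y)\,\triangle\,K_i|\le2b$. Fewer than $b$ anchors lie outside the cores, so every seed $s$ has $|\Gamma(s)\,\triangle\,K_i|\le4b$ for some $i$. The neighborhoods of two seeds with the same $i$ differ in at most $8b$ points. For different $i$ they differ in at least $24b$ points, since each core has at least $16b$ points. Step 2 therefore chooses exactly one seed for each core, and we index the cores accordingly.

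We have $K_i\subseteq U_i$. Every point of $U_i$ is adjacent to all but $8b$ points of $K_i$, and so to at least half of the leaders of $C_i$. If the leaders in Lemma 11 are chosen uniformly at random, each point of $\bigcup_i(U_i\setminus C_i)$ is counted there with probability at least $1/2$. This union therefore has fewer than $2a$ points. Let $Z$ consist of these points and the points outside the cores, so that $|Z|<b$.

A point of $C_i\setminus Z$ lies in $U_i$ and in no other $U_j$, so it starts in $Q_i$. Every pair deleted in Step 3 contains a point of $Z$. Hence at most $2|Z|<2b$ points are uncovered, and $|Q_i|\ge|K_i|-3b\ge b$. Step 4 accepts. ■

Since the output does not depend on the norm, any two targets satisfying the hypotheses with the same $k$ and $b$ are $(6b/n)$-close to each other.

## 5 The Cluster-Aware Problem

When all clusters are charged in the same way, any cluster can afford to grow by a multiple of the cost of the most expensive one. This lets us select the right pruning of the tree.

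**Theorem 13 (Cluster-aware objectives)** *Fix $\alpha>0$ and $1\le p<\infty$. There are a constant $K$ and a polynomial-time algorithm, given only $(X,d)$, $S$, $k$ and $\epsilon$, with the following guarantee. Suppose every target cluster has at least $K(\epsilon n+k)$ points. Suppose also that, for some cluster-aware objective with inner norm $f$ and outer norm $g$, either (i) the $(3+\alpha,\epsilon)$-property holds, or (ii) $f=\ell_p$ and the $(1+\alpha,\epsilon)$-property holds. Then the algorithm outputs a clustering that is $O(\epsilon+k/n)$-close to the target.*

**Proof:** Run Algorithm 1 with the least $b$ allowed by both Theorem 9 and Theorem 10(i). For large $K$, the proofs of those theorems give disjoint nodes $N_i$ with $\sum_i|C_i\setminus N_i|\le e$, for a known integer $e=O(\epsilon n+k)$. Enlarge $e$ by a constant factor so that $e\ge a$ and $3(a/e)^{1/p}\le\alpha$. Take $K$ large enough that every $|C_i|>4e$.

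For a node $N$, let $\mathrm{rad}(N)$ be the least radius of a ball containing all but at most $2e$ points of $N$. Call $k$ disjoint nodes *feasible* if each has more than $e$ points and together they leave at most $e$ points uncovered. The algorithm finds a feasible family $M_1,\ldots,M_k$ minimizing $\max_j\mathrm{rad}(M_j)$, and places the uncovered points arbitrarily. To do so, it tries each bound on $\mathrm{rad}$ and maximizes the number of covered points by dynamic programming on the tree.

Let $R_i$ be the $e$th largest entry of $v^i$, and let $R=\max_iR_i$. The family $N_1,\ldots,N_k$ is feasible. Also $|N_i\setminus C_i|\le e$, so $\mathrm{rad}(N_i)\le R$. Hence $\mathrm{rad}(M_j)\le R$ for all $j$.

We claim that no $M_j$ meets two nodes $N_i$ and $N_h$. If it did, it would contain both, and some ball of radius $R$ would contain all but $3e$ points of $C_i\cup C_h$. This ball contains a point of $C_i$ within $R_i$ of $c_i$, and at least $a$ points of $C_h$. Move $a$ of the latter into $C_i$. They are within $R_i+2R$ of $c_i$. Let $\mathbf 1_a$ be the vector of $a$ ones. By Fact 1(c) and the triangle inequality for $f$, the cost of cluster $i$ becomes at most
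$$(1+a/e)\,f(v^i)+2f(R\mathbf 1_a).$$

Let $w$ be the largest cluster cost in the optimum. Some profile has $e$ entries of value at least $R$, so $f(R\mathbf 1_a)\le\mu w$, where $\mu=1$ in case (i) and $\mu=(a/e)^{1/p}$ in case (ii). Since $g$ is monotone and symmetric, a vector whose only nonzero entry is $w$ has $g$-norm at most $\mathrm{OPT}$. The new solution therefore costs at most $(1+a/e+2\mu)\,\mathrm{OPT}$. In both cases this contradicts Fact 4.

Each $M_j$ meets some $N_i$, and each $N_i$ meets some $M_j$, because both families are feasible. By the claim we can reindex so that $M_i$ meets only $N_i$. A point of $C_i$ can then be misplaced only if it lies outside $N_i$ or is uncovered. So at most $2e+\epsilon n$ points are misclassified relative to the target. ■

## 6 Conclusions and Open Questions

For large clusters and $c>\varphi^2$, the choice of objective affects only which pruning of a fixed tree is the target. For minimum-norm objectives and $c>2$, it does not affect the target at all, up to a small error. Both constants are optimal, although we do not settle what happens at the thresholds themselves.

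The main open question is the threshold when many clusters are small compared with $\epsilon n$. Lemma 8 uses the same tolerance $b$ for both balls, so it says nothing about such clusters. It would also be interesting to find the threshold for outputting a single clustering for cluster-aware objectives. Theorems 13 and 15 place it between $2$ and $3$.

## References

[ABS10] P. Awasthi, A. Blum, and O. Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. In *FOCS*, 2010.

[ABS12] P. Awasthi, A. Blum, and O. Sheffet. Center-based clustering under perturbation stability. *Information Processing Letters*, 112, 2012.

[AMM17] H. Angelidakis, K. Makarychev, and Y. Makarychev. Algorithms for stable and perturbation-resilient problems. In *STOC*, 2017.

[BB09] M.-F. Balcan and M. Braverman. Finding low error clusterings. In *COLT*, 2009.

[BBG09] M.-F. Balcan, A. Blum, and A. Gupta. Approximate clustering without the approximation. In *SODA*, 2009. Journal version: Clustering under approximation stability, *JACM*, 60(2), 2013.

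[BBV08] M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. In *STOC*, 2008.

[BHW20] M.-F. Balcan, N. Haghtalab, and C. White. $k$-center clustering under perturbation resilience. *ACM Transactions on Algorithms*, 16(2), 2020.

[BL16] M.-F. Balcan and Y. Liang. Clustering under perturbation resilience. *SIAM J. Comput.*, 45(1), 2016.

[BLG14] M.-F. Balcan, Y. Liang, and P. Gupta. Robust hierarchical clustering. *JMLR*, 15, 2014.

[CGK16] D. Chakrabarty, P. Goyal, and R. Krishnaswamy. The non-uniform $k$-center problem. In *ICALP*, 2016.

[CS19] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *STOC*, 2019.

[GJ26] N. Gravin and J. Jia. $L_1$ versus $L_2$ clustering: When does the choice of norm matter? arXiv:2611.07248, 2026.

[GMS23] S. Gupta, J. Moondra, and M. Singh. Which $L_p$ norm is the fairest? Approximations for fair facility location across all "$p$". In *EC*, 2023.

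[HKS25a] M. G. Herold, E. Kipouridis, and J. Spoerhase. Clustering to minimize cluster-aware norm objectives. In *SODA*, 2025.

[HKS25b] M. G. Herold, E. Kipouridis, and J. Spoerhase. A broader view on clustering under cluster-aware norm objectives. arXiv:2512.06211, 2025.

[MOA11] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

## A Appendix

A *budget objective* gives cluster $i$ a radius budget $r_i$ and a load budget $W_i$, which may be infinite. It charges the largest overrun:
$$\Phi=\max_i\ \max\bigl(\|v^i\|_\infty/r_i,\ \|v^i\|_1/W_i\bigr).$$
This is a profile objective.

**Theorem 14** *For every $1\le c<\varphi^2$ there is a $\gamma>0$ for which arbitrarily large instances of the following kind exist. There are two targets with $k=4$, all of whose clusters have at least $\gamma n$ points. For each target, the $(c,0)$-property holds for some budget objective. Every tree misses at least $\gamma n$ points of one of the two targets.*

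**Proof:** Let $\theta=1/\varphi$, so that $1+\theta=\varphi$ and $2+\theta=\kappa$. Since $c\theta<\varphi$, we can choose $\eta\in(0,1/10)$ and an integer $L$ with
$$c\,(\theta+\eta+2/L)<\varphi\,(1-2/L).\tag{A.1}$$
For any positive integer $m$, let $M=Lm$ and $W=\theta M+2m$. Let $M'=L'm$, where the integer constant $L'\ge L$ is large enough that $M'>2(1+cW/\eta)$. Put $W'=(\theta+\eta)M'+2m$.

Take a cycle $u_0,\ldots,u_7$ with unit edges. For each even $j$, attach a vertex $h_j$ to $u_j$ by an edge of length $\theta$. The data points form eight groups:

- for odd $j$, the group $D_j$ has $m$ points at $u_j$;
- the groups $H_0$ and $H_4$ have $M$ points each, at $h_0$ and $h_4$;
- the groups $H_2$ and $H_6$ have $M'$ points each, which are distinct leaves attached to $h_2$ and $h_6$ by edges of length $\eta$.

Let $X$ consist of all vertices and data points, with the shortest-path metric. The targets are
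$$\mathcal T=(H_0\cup D_7\cup D_1,\ \ H_4\cup D_3\cup D_5,\ \ H_2,\ \ H_6),$$
$$\mathcal T'=(H_2\cup D_1\cup D_3,\ \ H_6\cup D_5\cup D_7,\ \ H_0,\ \ H_4).$$
The objective $\Phi$ has two *wide* clusters with radius and load budgets $(1,W)$, and two *narrow* clusters with budgets $(\eta,\infty)$. The objective $\Phi'$ has two wide clusters with budgets $(1,W')$, and two narrow clusters with budgets $(\eta/3,\infty)$.

With wide centers at the vertices $u_j$ and narrow centers at the vertices $h_j$, the target $\mathcal T$ has $\Phi$-cost $1$ and $\mathcal T'$ has $\Phi'$-cost $1$. So it suffices to show that every solution of cost at most $c$ has the target partition. In such a solution each narrow cluster has diameter less than $1$, and so lies within one group. Also, no cluster meets both $H_j$ and $H_{j+4}$, since their distance is at least $2\kappa>2c$.

*The objective $\Phi$.* Any center is at distance at least $\eta$ from all but one point of $H_2\cup H_6$. So a wide cluster contains at most $1+cW/\eta$ of these points. By the choice of $M'$, one narrow cluster lies in $H_2$ and the other lies in $H_6$. Hence one wide cluster contains $H_0$ and the other contains $H_4$. The center of the first must be at $u_0$ or $h_0$, because otherwise its load is at least $\varphi M>cW$ by (A.1). Every data point outside $H_0\cup D_7\cup D_1$ is at distance at least $\kappa>c$ from these two vertices. The same argument applies to $H_4$. So each cluster is contained in its own target cluster, and the partition is $\mathcal T$.

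*The objective $\Phi'$.* A narrow cluster has diameter less than $2\eta$, so it contains at most one point of $H_2\cup H_6$. Hence one wide cluster contains at least $M'-2$ points of $H_2$, and the other contains at least $M'-2$ points of $H_6$. The center of the first must be at $u_2$, at $h_2$, or in $H_2$, because otherwise its load is at least $\varphi(M'-2)>cW'$ by (A.1). Every data point outside $H_2\cup D_1\cup D_3$ is at distance at least $\kappa>c$ from these vertices. The same argument applies to $H_6$. The narrow clusters must then be $H_0$ and $H_4$, and the partition is $\mathcal T'$.

*No tree fits both targets.* Suppose a tree misses fewer than $m/2$ points of each target. Let $N$ be its node for $H_0\cup D_7\cup D_1$, and let $N'$ be its node for $H_2\cup D_1\cup D_3$. Both contain a majority of $D_1$, so they are nested. If $N\subseteq N'$, then $N'$ contains a majority of $H_0$. It then meets the node for the cluster $H_0$ of $\mathcal T'$, from which it must be disjoint. If $N'\subseteq N$, the same contradiction arises with $H_2$ and $\mathcal T$. Since $n=(4+2L+2L')m$, we may take $\gamma=m/(2n)$. ■

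The next result shows that the constant $2$ in Theorem 12 cannot be lowered, whatever the running time.

**Theorem 15** *For every $1\le c<2$ there are arbitrarily large instances on the line with two targets, each having three clusters of size $\Omega(n)$, such that the following holds. For each target, the $(c,O(1/n))$-property holds for some minimum-norm objective. No clustering is $(1/5)$-close to both targets.*

**Proof:** Choose an integer $\ell$ with $c(1+2/\ell)<2$, and let $m\ge\max(\ell,4)$. The locations of $X$ are $-2,-1,0,1,2,9,10,11$. Put one data point at each of $\pm2$, $m$ at each of $\pm1$, and $6m$ at each of $9$ and $11$.

For $3$-center the optimum is $1$. The only partition with radius less than $2$ is $\mathcal T=(\{-2,-1\},\{1,2\},\{9,11\})$, so the $(c,0)$-property holds with this target.

Now take the norm $f(v)=\max\bigl(\mathrm{Top}_\ell(v)/\ell,\ \|v\|_1/(2m+4)\bigr)$ and the target $\mathcal T'=(\{\pm1,\pm2\},\{9\},\{11\})$. With centers $0,9,11$, this target costs at most $1+2/\ell$, so every $c$-approximation costs less than $2$. The total distance of such a solution is less than $4m+8\le6m$, so both $9$ and $11$ are centers. Fewer than $\ell$ points are at distance $2$ or more from their centers. Hence the third center lies in $[-2,2]$, and all but at most $\ell$ points are placed as in $\mathcal T'$. So the $(c,\ell/n)$-property holds.

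The two targets disagree on at least $6m$ of the $14m+2$ points, which is more than $2n/5$. ■

**Theorem 16** *For every $c\ge1$ there are arbitrarily large instances with two targets at distance $\Omega(1)$, each having three clusters of size $\Omega(n)$, such that for each target the $(c,0)$-property holds for some profile objective.*

**Proof:** Fix $D>c$ and $E>2cD+1$, and let $X=S$. Put $M=\lceil2cDm\rceil$ points at each of $0$ and $1$, and $m$ points at each of $E$ and $E+D$.

For $3$-center the optimum is $1$, and the only partition of cost at most $c$ is $(\{0,1\},\{E\},\{E+D\})$.

Now give one cluster the budgets $(D,Dm)$ and two clusters the budgets $(1/(2c),\infty)$. The partition $(\{E,E+D\},\{0\},\{1\})$ costs $1$. In a solution of cost at most $c$, each of the last two clusters meets at most one location, so the first contains two whole locations. By its radius budget these are $\{0,1\}$ or $\{E,E+D\}$, and it contains nothing else. Its load budget excludes $\{0,1\}$, so this partition too is unique.

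The two partitions disagree on at least $M\ge n/4$ points. ■
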